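# Polynomial Complexity of a Short-Step Q Method for Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Key words.** Second-order cone programming, the Q method, polynomial iteration complexity, symmetric cones

**Abstract**

Xia and Alizadeh proved that the Q method for second-order cone programming terminates unless its Newton matrices degenerate, and they asked whether the method has polynomial iteration complexity. We show that it does under a new short-step rule with block-dependent step lengths. For $r$ cones, $O(\sqrt r\log(1/\epsilon))$ Newton steps suffice from a suitable start near the central path. On the homogeneous self-dual model the same bound holds from an infeasible start, assuming only that the constraint matrix has full row rank. The output is then an $\epsilon$-solution or a certificate that no optimal pair of a prescribed size exists. For an arbitrary symmetric cone we prove the corresponding bound with unit steps, after a single ill-conditioned rescaling of that model.

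## 1 Introduction

The Q method applies Newton's method to the eigenvalues and a common Jordan frame of the primal and dual variables. Alizadeh, Haeberly and Overton introduced it for semidefinite programming [2, 3]. Xia and Alizadeh developed it for second-order cone programming (SOCP) [12] and for symmetric cones [4]. Background on SOCP can be found in [1].

The main theorem of [12], Theorem A.1, leaves three possibilities: the algorithm reaches the required accuracy, its eigenvalues exceed a threshold, or the smallest singular value of its Newton matrix tends to zero. Strict feasibility is used there to exclude the second possibility, but the third remains. Polynomial complexity is posed as an open problem in [12, §6], and we know of no later polynomial bound for the Q method.

We keep the Newton system and the update formulas of [12], and change the choice of barrier parameter and step lengths. This removes the third possibility and gives an $O(\sqrt r\log(1/\epsilon))$ bound. With the self-dual model of Ye, Todd and Mizuno [13, 8], strict feasibility is not needed either. No nondegeneracy, strict complementarity or lower bound on eigenvalue gaps is assumed.

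The bound has the same order as those for the traditional short-step methods [10, 9]. The closest earlier result is Permenter's geodesic method [11], whose iterates are also infeasible and operator commute. From it we borrow the idea of comparing an iterate directly with the exact central point, and the computation behind Lemma A.1. Dai, Diao, Liu and Zhang [5] recently obtained a bound of this order for a smoothing Newton method. None of these algorithms treats the frame as a Newton unknown. They therefore avoid the main difficulty of the Q method: its change of variables is singular where two eigenvalues meet.

Two observations overcome this difficulty. First, one dual step length per block can keep the two complementarity products of that block exactly equal. Second, if the frame is moved only in the middle one of three Newton steps, then the three steps together square the error, however close the eigenvalues are.

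In §2 we collect the background. In §3 we describe the algorithm and state the main results. In §4 we treat unit steps on general symmetric cones. The convergence proofs are in Appendix A. All iteration counts refer to exact arithmetic.

### Notation

$V$ is a Euclidean Jordan algebra with product $\circ$, identity $e$, rank $\nu$ and cone of squares $K$. We write $x\preceq x'$ if $x'-x\in K$, and $L(x)h=x\circ h$. The inner product is $\langle x,z\rangle=\operatorname{tr}(x\circ z)$, and $\|\cdot\|$ is the associated norm or operator norm. The ordinary Euclidean norm is $\|\cdot\|_2$, and a semicolon stacks vectors in a column.

In the *SOCP case*, $V$ is a product of $r$ blocks. A block $(x_0;\bar x)$ has eigenvalues $x_0\pm\|\bar x\|_2$, so $\nu=2r$, and $\langle x,z\rangle=2x^\top z$. We may also adjoin *scalar blocks* $\mathbb R$, each of rank one.

## 2 Foundations

We consider the dual pair

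$$
\min\{\langle c,x\rangle : Ax=b,\ x\in K\},\qquad
\max\{b^\top y : A^*y+z=c,\ z\in K\},
\tag{1}
$$

where $A:V\to\mathbb R^m$ is always assumed to be onto. In the SOCP case, using the trace inner product only doubles the objective and $y$. An *optimal pair* is a feasible $(x,y,z)$ with $\langle x,z\rangle=0$.

### 2.1 Duality and complementarity

It is convenient to treat (1) and its self-dual model together.

**Definition 1** A *monotone system* is an equation $F(x,z,y)=0$, with $F:V\times V\times\mathbb R^{m}\to\mathbb R^{\dim V+m}$ affine, such that every $(h,h',\eta)$ in the kernel of the linear part of $F$ satisfies

i. $\langle h,h'\rangle\ge0$, and

ii. $\eta=0$ if $h=h'=0$.

For $\mu>0$, a *$\mu$-center* is a solution $(x_\mu,z_\mu,y_\mu)$ with $x_\mu\in\operatorname{int}K$ and $z_\mu=\mu x_\mu^{-1}$.

The linear constraints of (1) form a monotone system. To obtain one with a known center, choose any $x^0\in\operatorname{int}K$, $y^0$ and $\mu_0>0$. Put $z^0=\mu_0(x^0)^{-1}$ and

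$$
\rho_p=Ax^0-b,\qquad \rho_d=A^*y^0+z^0-c,\qquad \rho_g=\langle c,x^0\rangle-b^\top y^0+\mu_0 .
$$

The homogeneous self-dual model [13, 8] is

$$
\begin{aligned}
Ax-b\tau&=\vartheta\rho_p, & A^*y+z-c\tau&=\vartheta\rho_d,\\
\langle c,x\rangle-b^\top y+\kappa&=\vartheta\rho_g, & \langle\rho_d,x\rangle-\rho_p^\top y+\rho_g\tau&=\nu\mu_0 .
\end{aligned}
\tag{2}
$$

Its cone variables are $(x,\tau),(z,\kappa)\in V\times\mathbb R$, and its free variables are $(y,\vartheta)$. Whenever we work with (2), $\nu$ denotes the rank of $V\times\mathbb R$, which is $2r+1$ in the SOCP case.

The first three equations of (2) imply

$$
\langle x,z\rangle+\tau\kappa=\vartheta\big(\langle\rho_d,x\rangle-\rho_p^\top y+\rho_g\tau\big).
\tag{3}
$$

The point $(x^0,y^0,z^0)$ with $\tau=\vartheta=1$ and $\kappa=\mu_0$ satisfies those three equations, and by (3) it satisfies the fourth. It is therefore a $\mu_0$-center.

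Identity (3) also gives condition i of Definition 1, with equality. For condition ii, add to the initial center a kernel element whose cone components vanish. By (3) this does not change $\vartheta$. The second equation and the injectivity of $A^*$ then show that it does not change $y$. So (2) is a monotone system.

### 2.2 Algebraic properties of the cone

The following facts are standard [6]. A Jordan frame $e_1,\dots,e_\nu$ gives an orthogonal Peirce decomposition $V=\bigoplus_{j\le k}V_{jk}$, with $V_{jj}=\mathbb Re_j$. If $e_j$ and $e_k$ lie in different simple summands of $V$, then $V_{jk}=0$. For $x=\sum\lambda_je_j$, the operator $L(x)$ multiplies $V_{jk}$ by $(\lambda_j+\lambda_k)/2$. In particular, $\|L(x)\|\le\|x\|$.

For $x\in\operatorname{int}K$, let $W_x=\exp(-L(\ln x))$. This is the quadratic representation of $x^{-1/2}$, and it multiplies $V_{jk}$ by $(\lambda_j\lambda_k)^{-1/2}$. It satisfies

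$$
W_xK=K,\qquad W_xx=e,\qquad (W_xv)^{-1}=W_x^{-1}v^{-1}.
$$

The *local norm* is $\|h\|_x=\|W_xh\|$. If $\|x'-x\|_x\le\delta<1$, then

$$
(1-\delta)x\preceq x'\preceq(1+\delta)x,\qquad
(1-\delta)\|h\|_{x'}\le\|h\|_x\le(1+\delta)\|h\|_{x'} .
\tag{4}
$$

Let $\Pi$ be the orthogonal projection onto the span of a frame of $x$. It commutes with $W_x$, so $\Pi$ and $I-\Pi$ are orthogonal projections for $\|\cdot\|_x$ as well.

## 3 Description of the Short-Step Q Method

### 3.1 The spectral variables and the Newton direction

A *point* of the Q method consists of a frame, a vector $y$, and positive vectors $\lambda,\omega$. It represents $x=\sum\lambda_je_j$ and $z=\sum\omega_je_j$. An infinitesimal rotation of the frame is described by elements $s_{jk}\in V_{jk}$ for $j<k$. The first-order changes of $x$ and $z$ are

$$
\Delta x=\sum_j\Delta\lambda_je_j+\sum_{j<k}(\lambda_j-\lambda_k)s_{jk},\qquad
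\Delta z=\sum_j\Delta\omega_je_j+\sum_{j<k}(\omega_j-\omega_k)s_{jk}.
$$

The Newton system of the Q method, in the unknowns $(\Delta\lambda,\Delta\omega,\Delta y,s)$, is

$$
F(x+\Delta x,\,z+\Delta z,\,y+\Delta y)=0,\qquad
\omega_j\Delta\lambda_j+\lambda_j\Delta\omega_j=\mu-\lambda_j\omega_j\quad(j=1,\dots,\nu).
\tag{5}
$$

We call $(\hat x,\hat z,\hat y)=(x+\Delta x,z+\Delta z,y+\Delta y)$ the *Newton point*. It is not the next iterate, because $\hat x$ and $\hat z$ need not share a frame.

For the rest of §3 we are in the SOCP case. A nonscalar block $i$ has eigenvalues $\lambda_{i1},\lambda_{i2},\omega_{i1},\omega_{i2}$ and frame $\frac12(1;\pm q_i)$, where $\|q_i\|_2=1$. Thus

$$
x_i=\Big(\frac{\lambda_{i1}+\lambda_{i2}}2;\ \frac{\lambda_{i1}-\lambda_{i2}}2\,q_i\Big).
$$

We write its rotation variable as $s_i=(0;p_i/2)$, with $p_i\perp q_i$. For problem (1), system (5) is the Newton system of [12, §3.2 and §5.1].

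Three frame updates are proposed in [12]. With step length $\gamma$, each rotates $q_i$ towards $p_i$ through the angle in the table below. We shall need the particular rotation

$$
q_i\leftarrow\frac{q_i+p_i}{\|q_i+p_i\|_2}.
\tag{6}
$$

Each update produces it with a step length in $(0,1]$. In the table $t=\|p_i\|_2$, and we take $\gamma=1$ if $t=0$.

| Update | Angle | Step length giving (6) |
|---|---|---|
| normalization (the "modified Q method") | $\arctan(\gamma t)$ | $1$ |
| exponential map | $\gamma t$ | $(\arctan t)/t$ |
| Cayley transform | $2\arctan(\gamma t/2)$ | $2/(1+\sqrt{1+t^2})$ |

**Example.** Unit steps can fail arbitrarily close to the central path. Take one block in $\mathbb R^3$, with $A=I$ and $b=(1;t;0)$ for a small $t>0$. Then $x_\mu=b$ and $\Delta x=b-x$.

Write $x=(1;\rho\cos\psi;\rho\sin\psi)$ and $q=(\cos\psi;\sin\psi)$. The Newton equations give $\rho+\Delta\rho=t\cos\psi$ and $\rho p=(t;0)-(t\cos\psi)q$. Unit steps with update (6) therefore interchange

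$$
(\rho,\psi)=(-t/2,\ \pi/3)\qquad\text{and}\qquad(\rho,\psi)=(t/2,\ 2\pi/3).
$$

The primal iterates cycle at Euclidean distance $\sqrt7\,t/2$ from $x_\mu$. For $t=0$ the solution is $x=e$, $z=0$, and there the columns of the Newton matrix that multiply $p$ vanish.

### 3.2 The step lengths

**Definition 2** A point is *balanced* if every nonscalar block satisfies $\lambda_{i1}\ne\lambda_{i2}$ and $\lambda_{i1}\omega_{i1}=\lambda_{i2}\omega_{i2}$.

The products may differ from block to block, and the eigenvalue gaps may be arbitrarily small. Given a balanced point and a solution of (5), put

$$
u_{ij}=\frac{\Delta\lambda_{ij}}{\lambda_{ij}},\qquad
a_i=\frac{\mu}{\lambda_{i1}\omega_{i1}}-1,\qquad
\chi=2\max_{i,j}|u_{ij}|+\max_i|a_i| .
$$

In a scalar block, both indices $j=1,2$ refer to its single eigenvalue. We choose one primal step length $\alpha$, and dual step lengths $\beta_i$, such that

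$$
1+\chi\le\frac1\alpha\le1+2\chi,\qquad
\frac1{\beta_i}=\frac1\alpha+u_{i1}+u_{i2}-a_i .
\tag{7}
$$

Then we set

$$
\lambda^+=\lambda+\alpha\Delta\lambda,\qquad
\omega^+_{ij}=\omega_{ij}+\beta_i\Delta\omega_{ij},\qquad
y^+=y+\Delta y .
\tag{8}
$$

We also require $\lambda^+_{i1}\neq\lambda^+_{i2}$ in each nonscalar block. This excludes at most $r$ values of $\alpha$, and none if $\chi=0$, so an admissible $\alpha$ always exists.

Since $1\le1/\beta_i\le1+3\chi$, all these step lengths lie in $(0,1]$. Block-dependent dual steps already appear in [12], where they keep eigenvalues distinct. Ours are chosen for the following identity.

**Proposition 3.1** Under (7) and (8), for $j=1,2$,

$$
\lambda^+_{ij}\omega^+_{ij}=\lambda_{i1}\omega_{i1}\,\big(1+\beta_ia_i+\alpha\beta_iu_{i1}u_{i2}\big).
$$

In particular, the new point is balanced whenever its eigenvalues are positive.

**Proof:** Drop the index $i$. By (5), $\Delta\omega_j/\omega_j=a-u_j$. By (7), $\alpha(1+\beta a)-\beta=\alpha\beta(u_1+u_2)$. Hence

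$$
(1+\alpha u_j)\big(1+\beta(a-u_j)\big)=1+\beta a+\alpha\beta\,u_j(u_1+u_2-u_j)=1+\beta a+\alpha\beta u_1u_2 .\qquad\blacksquare
$$

> **Algorithm 1**
>
> Given a balanced point and $0<\mu_f<\mu_0$, set $\mu=\mu_0$.
>
> **Do**
> 1. Set $\mu\leftarrow\max\{\mu_f,\ (1-\frac1{400\sqrt\nu})\mu\}$.
> 2. Solve (5) and apply (8). Leave the frames unchanged.
> 3. Solve (5) and apply (8). Rotate the frames by (6).
> 4. Solve (5) and apply (8). Leave the frames unchanged.
>
> **Until** $\mu=\mu_f$.
>
> Return the Newton point of the last system solved.

The number of passes through the loop is at most

$$
N=\big\lceil400\sqrt\nu\,\ln(\mu_0/\mu_f)\big\rceil .
\tag{9}
$$

### 3.3 Centrality and the iteration bounds

When a $\mu$-center exists, we measure the distance of a point from it by

$$
E(\mu)=\max\big\{\|x_\mu-x\|_x,\ \|x\circ z/\mu-e\|\big\}.
$$

The point need not be feasible, and the algorithm never evaluates $E$.

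**Theorem 3.1** In the SOCP case, let a monotone system have a $\mu$-center, and let a balanced point satisfy $E=E(\mu)\le1/200$. Then the Newton systems in steps 2–4 are nonsingular and $\alpha,\beta_i\in[0.9,1]$. The resulting point is balanced and satisfies $E^+(\mu)\le50E^2$.

**Theorem 3.2** In the SOCP case, let a monotone system have a $\mu_0$-center. Start Algorithm 1 at a balanced point with $E(\mu_0)\le1/800$. Then every Newton system is nonsingular, and at most $3N$ are solved. The output satisfies

$$
F(\hat x,\hat z,\hat y)=0,\qquad \hat x,\hat z\in\operatorname{int}K,\qquad\langle\hat x,\hat z\rangle\le2\nu\mu_f .
$$

Theorem 3.2 applies directly to a strictly feasible problem (1) when such a start is available. In general we use (2). Given tolerances $\epsilon_p,\epsilon_d,\epsilon_c>0$ and a size bound $\Upsilon>0$, define $\tau_*$ and $\mu_f$ by

$$
\tau_*=\frac{\mu_0}{4(\Upsilon+\mu_0)},\qquad
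\frac{\mu_0}{\mu_f}=2\max\Big\{1,\ \frac{\|\rho_p\|_2}{\epsilon_p\tau_*},\ \frac{\|\rho_d\|}{\epsilon_d\tau_*},\ \frac{\nu\mu_0}{\epsilon_c\tau_*^2}\Big\}.
\tag{10}
$$

**Theorem 3.3** Let (1) be any SOCP with $A$ of full row rank. Choose any $y^0$, any $\mu_0>0$, and any $x^0\in\operatorname{int}K$ with distinct eigenvalues in each block. Apply Algorithm 1 to (2) from its initial center, with $\mu_f$ given by (10). The algorithm stops after at most

$$
3N=O\Big(\sqrt r\,\ln\Big(2+\frac{\Upsilon}{\mu_0}+\frac{\|\rho_p\|_2}{\epsilon_p}+\frac{\|\rho_d\|}{\epsilon_d}+\frac{r\mu_0}{\epsilon_c}\Big)\Big)
$$

Newton steps, where the implied constant is absolute. Its output has the following properties.

i. If $\hat\tau\ge\tau_*$, then $(x,y,z)=(\hat x,\hat y,\hat z)/\hat\tau$ satisfies $x,z\in\operatorname{int}K$ and

$$
\|Ax-b\|_2\le\epsilon_p,\qquad\|A^*y+z-c\|\le\epsilon_d,\qquad\langle x,z\rangle\le\epsilon_c .
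$$

ii. If $\hat\tau<\tau_*$, then (1) has no optimal pair $(x^*,y^*,z^*)$ with $\langle x^*,z^0\rangle+\langle x^0,z^*\rangle\le\Upsilon$.

The start $x_i^0=(2;1;0)$, $z_i^0=(2;-1;0)$ used in the experiments of [12] is admissible, with $\mu_0=3$. For that start, the size in ii is within a factor of three of the sum of all primal and dual eigenvalues, which is the quantity tested against a threshold in [12].

## 4 A Rescaled Q Method with Unit Steps

Algorithm 1 copes with close eigenvalues. Alternatively, one change of coordinates can keep the eigenvalues apart for the whole run. This allows unit steps, and it works for every symmetric cone, including the semidefinite cone.

Let $V$ be arbitrary. For $s=\sum_{j<k}s_{jk}$, put

$$
S(s)=4\sum_{j<k}\,[L(s_{jk}),L(e_j)].
$$

This is a derivation of $V$, so $\exp S(s)$ maps frames to frames [6]. The Peirce rules of §2.2 give

$$
S(s)\sum_jh_je_j=\sum_{j<k}(h_j-h_k)s_{jk}.
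\tag{11}
$$

The unit step of the Q method with the exponential update is

$$
\lambda\leftarrow\lambda+\Delta\lambda,\qquad\omega\leftarrow\omega+\Delta\omega,\qquad y\leftarrow y+\Delta y,\qquad e_j\leftarrow\exp(S(s))\,e_j .
\tag{12}
$$

> **Algorithm 2**
>
> Form (2) with $x^0=z^0=e$, $y^0=0$ and $\mu_0=1$. Take $\mu_f$ from (10), and put $M=27\nu^2/\mu_f$.
>
> Choose $g\in V$ with eigenvalues $1,M,\dots,M^{k-1}$ in each simple summand of rank $k$. Substitute $x=W_gx'$ and $z=W_g^{-1}z'$ in (2). Start at the transformed initial center, where $x'=g$ and $z'=g^{-1}$, and set $\mu=1$.
>
> **Do**
> 1. Reduce $\mu$ as in Algorithm 1.
> 2. Solve (5) for the transformed system and apply (12).
>
> **Until** $\mu=\mu_f$.
>
> Return the last Newton point, expressed in the original variables.

**Theorem 4.1** Let $K$ be any symmetric cone and let $A$ be onto. Then every Newton system of Algorithm 2 is nonsingular, and at most $\lceil400\sqrt\nu\ln(1/\mu_f)\rceil$ are solved. The output has properties i and ii of Theorem 3.3.

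The substitution replaces $(A,c)$ by $(AW_g,W_gc)$ once, before the first iteration. On a summand of rank $k$ its condition number is $M^{k-1}$, so Theorem 4.1 is mainly of theoretical interest.

## 5 Conclusions

With suitable step lengths, the Q method for SOCP is polynomial, and its convergence needs no hypothesis on the Newton matrices. After one rescaling, the same is true with unit steps on every symmetric cone.

Our results concern the step rules given here. We make no complexity claim for the long-step rule of [12], and we report no computational tests. The constants have not been optimized. For semidefinite programming without rescaling the question remains open, since Proposition 3.1 and the proof of Theorem 3.1 both use the fact that the blocks have rank at most two.

## A Appendix: Convergence Analysis of the Two Algorithms

### A.1 Estimates common to both algorithms

In this subsection $V$ is arbitrary and $F=0$ is a monotone system with a $\mu_0$-center.

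**Lemma A.1** There is exactly one $\mu$-center for each $\mu\in(0,\mu_0]$. If a point satisfies $E(\mu)\le1/800$, and $\mu'=(1-\theta)\mu$ with $0\le\theta\le1/(400\sqrt\nu)$, then $E(\mu')\le1/200$.

**Proof:** First take any two centers, with parameters $\mu$ and $\mu'=(1-\theta)\mu$, where $0\le\theta<1$. Let $v_j$ be the eigenvalues of $v=W_{x_\mu}x_{\mu'}$, and put $\xi_j=|v_j^{1/2}-v_j^{-1/2}|$. Then $v_j^{\pm1/2}\le1+\xi_j$, and so $|v_j^{\pm1}-1|\le\xi_j(1+\xi_j)$.

Monotonicity gives $\langle v-e,(1-\theta)v^{-1}-e\rangle\ge0$. Therefore

$$
\|\xi\|_2^2\le\theta\sum_j(v_j^{-1}-1)\le\theta\big(\sqrt\nu\,\|\xi\|_2+\|\xi\|_2^2\big),
\qquad\text{so}\qquad
\|\xi\|_2\le\frac{\theta\sqrt\nu}{1-\theta}.
\tag{13}
$$

On the solution set of $F=0$, the vector $y$ is an affine function of $(x,z)$. Hence the case $\theta=0$ proves uniqueness. With $\mu=\mu_0$, inequality (13) keeps the centers in a compact subset of the interior as long as $\mu'$ is bounded away from zero. The set of parameters having a center is thus closed in $(0,\mu_0]$.

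It is also open, by the implicit function theorem. Indeed, a kernel element of the Jacobian of $(F,\ z-\mu x^{-1})$ has $h'=-\mu W_x^2h$ and $\langle h,h'\rangle\ge0$, so it vanishes. This proves existence.

Now let $\theta\le1/(400\sqrt\nu)$. Then $\|\xi\|_2\le1/399$, and $\|x_{\mu'}-x_\mu\|_{x_\mu}=\|v-e\|\le0.003$. By (4),

$$
\|x_{\mu'}-x\|_x\le\tfrac1{800}+\big(1+\tfrac1{800}\big)\,0.003<\tfrac1{200}.
$$

Finally, $\|x\circ z/\mu'-e\|\le(\frac1{800}+\theta\sqrt\nu)/(1-\theta)<\frac1{200}$. $\blacksquare$

Call a point *separated* if $\max\{\lambda_j/\lambda_k,\lambda_k/\lambda_j\}\ge3$ whenever $j<k$ and $V_{jk}\neq0$. For a point and a direction we write

$$
\pi=x\circ z/\mu=\sum_j\pi_je_j,\qquad d=W_x\Delta x,\qquad d'=W_x^{-1}\Delta z/\mu .
$$

**Lemma A.2** Let a point be separated or, in the SOCP case, balanced. Suppose $E=E(\mu)\le1/100$. Then (5) is nonsingular, and

$$
\|\hat x-x_\mu\|_x\le4E^2,\qquad\|d\|\le1.04E,\qquad\|d'\|\le2.1E .
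$$

Moreover, $\hat x,\hat z\in\operatorname{int}K$ and $\langle\hat x,\hat z\rangle\le2\nu\mu$. In each scalar block, $\hat x_i\hat z_i\ge\mu/2$.

**Proof:** Define a self-adjoint operator $\Theta$ that multiplies $V_{jj}$ by $\pi_j$, and multiplies each nonzero $V_{jk}$, $j<k$, by

$$
\Theta_{jk}=\frac{\lambda_j\pi_k-\lambda_k\pi_j}{\lambda_j-\lambda_k}.
$$

At a balanced point $\Theta_{jk}=\pi_j$. At a separated point $|\Theta_{jk}-1|\le E(\lambda_j+\lambda_k)/|\lambda_j-\lambda_k|\le2E$. In both cases $\|\Theta-I\|\le2E$.

The component $d_{jk}=(\lambda_j-\lambda_k)s_{jk}/\sqrt{\lambda_j\lambda_k}$ determines $s_{jk}$, and the formula for $\Delta z$ gives $d'_{jk}=-\Theta_{jk}d_{jk}$. The complementarity equations read $\pi_jd_j+d'_j=1-\pi_j$, where $d_j,d'_j$ are the coefficients of $e_j$. So (5) is equivalent to the square system

$$
F(\hat x,\hat z,\hat y)=0,\qquad\Theta d+d'=e-\pi .
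\tag{14}
$$

A solution of its homogeneous version has $0\le\langle d,d'\rangle=-\langle d,\Theta d\rangle$. Thus $d=d'=0$, and then $\Delta y=0$. This proves nonsingularity.

Put $v=W_xx_\mu$, so that $\|v-e\|\le E$, and let

$$
f=W_x(\hat x-x_\mu)=e+d-v,\qquad f'=W_x^{-1}(\hat z-z_\mu)/\mu=\pi+d'-v^{-1}.
$$

The Newton point and the center both solve $F=0$, so $\langle f,f'\rangle\ge0$. By (14),

$$
\Theta f+f'=(\Theta-I)(e-v)+(2e-v-v^{-1}).
$$

The last term has eigenvalues $-(v_j-1)^2/v_j$. Taking the inner product with $f$ gives

$$
(1-2E)\|f\|\le2E^2+\frac{E^2}{1-E}.
$$

Hence $\|f\|\le4E^2$ and $\|d\|\le E+4E^2\le1.04E$. By (14), $\|d'\|\le E+1.02\|d\|\le2.1E$.

Finally, $W_x\hat x=e+d$ and $W_x^{-1}\hat z=\mu(e-\Theta d)$, with $\|d\|,\|\Theta d\|\le0.02$. The remaining assertions follow. $\blacksquare$

### A.2 Convergence of Algorithm 1

The next lemma says that updating only the eigenvalues nearly projects the center onto the span of the current frame.

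**Lemma A.3** Let a balanced point satisfy $E=E(\mu)\le1/100$, and let $\Pi$ be the projection for its frame. Then $\alpha,\beta_i\in[0.9,1]$, the new eigenvalues in (8) are positive, and

$$
\|x+\alpha\Pi\Delta x-\Pi x_\mu\|_x\le11E^2,\qquad\|\pi^+-e\|\le11E^2 .
$$

The second bound holds whether or not the frames are rotated.

**Proof:** The $u_{ij}$ are the eigenvalues of $\Pi d$, and $a_i=1/\pi_i-1$, where $\pi_i$ is the value of $\pi$ on block $i$. By Lemma A.2, $\chi\le2.08E+E/(1-E)\le3.1E$. So

$$
0\le1-\alpha\le6.2E,\qquad0\le1-\beta_i\le9.3E .
$$

Every eigenvalue changes by a relative amount of at most $\chi<1$, which gives positivity.

With $f$ as in the preceding proof,

$$
W_x(x+\alpha\Pi\Delta x-\Pi x_\mu)=\Pi f-(1-\alpha)\Pi d .
$$

Its norm is at most $(4+6.2\cdot1.04)E^2\le11E^2$.

By Proposition 3.1,

$$
\pi_i^+-1=(1-\beta_i)(\pi_i-1)+\alpha\beta_i\pi_iu_{i1}u_{i2}.
$$

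The element whose $i$th block is $u_{i1}u_{i2}$ times the identity has norm at most $\|\Pi d\|^2$. Thus $\|\pi^+-e\|\le9.3E^2+1.01(1.04E)^2\le11E^2$. $\blacksquare$

**Proof of Theorem 3.1:** Let $x^{(1)},x^{(2)},x^{(3)}$ be the primal iterates after the three Newton steps, and let $E_1,E_2,E_3$ be the corresponding errors. We shall see that $E_1,E_2\le1/100$. Lemmas A.2 and A.3 and Proposition 3.1 then apply at each step, and give everything except the bound on $E_3$. Let $\Pi$ be the projection for the initial frame.

*First step.* Here $x^{(1)}=x+\alpha\Pi\Delta x$, so $\|x^{(1)}-x\|_x\le1.04E$. By (4), $\|\cdot\|_{x^{(1)}}\le1.006\|\cdot\|_x$. Also $\|(I-\Pi)x_\mu\|_x=\|(I-\Pi)(x_\mu-x)\|_x\le E$. Lemma A.3 gives

$$
\|x^{(1)}-\Pi x_\mu\|_{x^{(1)}}\le12E^2,\qquad E_1\le1.006(E+11E^2)\le1.1E .
\tag{15}
$$

*Second step.* Now let $\lambda,\Delta x,\hat x,d,u,p,\alpha$ refer to the step taken from $x^{(1)}$. Lemma A.2 gives

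$$
\|\hat x-x_\mu\|_{x^{(1)}}\le5E^2,\qquad \|d\|\le1.15E\le0.006 .
$$

Define the auxiliary element

$$
\tilde x=x^{(1)}+(I-\Pi)\Delta x .
$$

In a nonscalar block,

$$
\tilde x_i=\Big(\frac{\lambda_{i1}+\lambda_{i2}}2;\ \frac{\lambda_{i1}-\lambda_{i2}}2\,(q_i+p_i)\Big).
\tag{16}
$$

Thus the rotated frame (6) is exactly a frame of $\tilde x$, however large $p_i$ may be. Furthermore,

$$
\tilde x-x_\mu=(x^{(1)}-\Pi x_\mu)+(I-\Pi)(\hat x-x_\mu),
$$

and the two terms are orthogonal in the local norm at $x^{(1)}$. By (15),

$$
\|\tilde x-x_\mu\|_{x^{(1)}}\le\sqrt{12^2+5^2}\,E^2=13E^2 .
\tag{17}
$$

We next compare $\tilde x$ with $x^{(2)}$, which has the same frame. Let $\tilde\lambda_{ij}$ be the eigenvalues of $\tilde x$ in that frame. By (16), $\tilde\lambda_{i1}-\tilde\lambda_{i2}$ has the sign of $\lambda_{i1}-\lambda_{i2}$.

Block $i$ of $(I-\Pi)d$ has the form $(0;w_i)$, with eigenvalues $\pm\|w_i\|_2$. Consequently

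$$
(1-\|w_i\|_2)\,x_i^{(1)}\preceq\tilde x_i\preceq(1+\|w_i\|_2)\,x_i^{(1)} .
$$

The larger and the smaller eigenvalue of a block $h$ are $\min\{t:h\preceq te\}$ and $\max\{t:te\preceq h\}$. Both are monotone in $h$, so $|\tilde\lambda_{ij}/\lambda_{ij}-1|\le\|w_i\|_2$. In scalar blocks $\tilde x$ and $x^{(1)}$ agree. Summing over all eigenvalues,

$$
\sum(\tilde\lambda_{ij}/\lambda_{ij}-1)^2\le2\sum_i\|w_i\|_2^2=\|(I-\Pi)d\|^2 .
$$

The eigenvalues of $x^{(2)}$ are $\lambda_{ij}(1+\alpha u_{ij})$. Hence

$$
\|\tilde x-x^{(2)}\|_{x^{(2)}}\le\frac{\|(I-\Pi)d\|+\|\Pi d\|}{1-\|d\|}\le\frac{\sqrt2\,\|d\|}{1-\|d\|}\le1.64E\le0.0082 .
$$

We also have $\|\tilde x-x^{(1)}\|_{x^{(1)}}\le0.006$. Applying (4) twice, to pass from $x^{(1)}$ to $\tilde x$ and then to $x^{(2)}$, turns (17) into

$$
\|\tilde x-x_\mu\|_{x^{(2)}}\le\frac{1.0082}{0.994}\,13E^2\le14E^2 .
\tag{18}
$$

Together with Lemma A.3, this gives

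$$
E_2\le\max\{1.64E+14E^2,\ 11E_1^2\}\le1.71E<1/100 .
$$

*Third step.* Let $\Pi'$ be the projection for the rotated frame. Since $(I-\Pi')\tilde x=0$, inequality (18) gives

$$
\|(I-\Pi')x_\mu\|_{x^{(2)}}\le14E^2 .
$$

By Lemma A.3, both $\|x^{(3)}-\Pi'x_\mu\|_{x^{(2)}}$ and the new value of $\|\pi-e\|$ are at most $11E_2^2\le33E^2$. So $\|x^{(3)}-x_\mu\|_{x^{(2)}}\le47E^2$. Since $\|x^{(3)}-x^{(2)}\|_{x^{(2)}}\le1.04E_2\le0.01$, inequality (4) yields $E_3\le47E^2/0.99\le50E^2$. $\blacksquare$

For $E>0$, the bounds $12E^2$ and $1.1E$ in (15), and the final bound $50E^2$, hold strictly. By continuity, the zero frame step lengths in steps 2 and 4 of Algorithm 1 may be replaced by sufficiently small positive ones.

**Proof of Theorem 3.2:** Suppose a pass begins with $E(\mu)\le1/800$. By Lemma A.1, the error is at most $1/200$ after $\mu$ is reduced. By Theorem 3.1, the pass ends at a balanced point with error at most $50/200^2=1/800$. Induction shows that all passes are well defined, and (9) bounds their number. Lemma A.2, applied to the last Newton system, gives the properties of the output. $\blacksquare$

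### A.3 Finite termination without strict feasibility

The following is the usual argument for the self-dual model [13], with the constants made explicit.

**Proof of Theorem 3.3:** The initial center is balanced and has $E(\mu_0)=0$, so Theorem 3.2 applies. By Lemma A.2, the output solves (2), lies in the interior of the cone, and satisfies

$$
\langle\hat x,\hat z\rangle+\hat\tau\hat\kappa\le2\nu\mu_f,\qquad\hat\tau\hat\kappa\ge\mu_f/2 .
\tag{19}
$$

The rest of the proof uses only these facts.

By (3), $0<\hat\vartheta\le2\mu_f/\mu_0$. After division by $\hat\tau$, the primal and dual residuals are $\hat\vartheta\rho_p/\hat\tau$ and $\hat\vartheta\rho_d/\hat\tau$, and the complementarity is at most $2\nu\mu_f/\hat\tau^2$. Now (10) gives i.

For ii, suppose that an optimal pair satisfies $\sigma:=\langle x^*,z^0\rangle+\langle x^0,z^*\rangle\le\Upsilon$. With $\tau=1$ and $\kappa=\vartheta=0$, it satisfies the first three equations of (2). Substitution shows that the left side of the fourth equals $\sigma+\mu_0$. Its multiple by $t=\nu\mu_0/(\sigma+\mu_0)$ therefore solves (2).

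Condition i of Definition 1 holds with equality for (2). Applying it to the difference between this solution and the output gives

$$
\langle\hat x,\hat z\rangle+\hat\tau\hat\kappa=t\big(\langle\hat x,z^*\rangle+\langle x^*,\hat z\rangle+\hat\kappa\big)\ge t\hat\kappa .
$$

By (19), $\hat\kappa\le2\mu_f(\Upsilon+\mu_0)/\mu_0$, and so $\hat\tau\ge\mu_f/(2\hat\kappa)\ge\tau_*$. This proves ii. $\blacksquare$

### A.4 Convergence of the rescaled method

**Lemma A.4** In any Euclidean Jordan algebra, let a separated point satisfy $E=E(\mu)\le1/200$. Then the unit step (12) gives positive eigenvalues, and $E^+(\mu)\le20E^2$.

**Proof:** Put $T=W_xS(s)W_x^{-1}$ and $d^\perp=(I-\Pi)d$. We first show that $\|T\|\le9\|d\|$.

Fix $j<k$, and let $H=L(\ln x)$ and $\delta=\ln(\lambda_j/\lambda_k)$. Since $S(s_{jk})$ is a derivation, (11) gives

$$
[H,S(s_{jk})]=-L\big(S(s_{jk})\ln x\big)=-\delta L(s_{jk}).
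$$

The operator $L(s_{jk})$ commutes with $L(e_j+e_k)$, and with $L(e_l)$ for $l\ne j,k$. Hence

$$
[H,L(s_{jk})]=\delta\,[L(e_j),L(s_{jk})]=-\tfrac\delta4S(s_{jk}).
$$

Because $W_x=\exp(-H)$, these two relations imply

$$
W_xS(s_{jk})W_x^{-1}=\cosh(\delta/2)\,S(s_{jk})+2\sinh(\delta/2)\,L(s_{jk}).
$$

Now $d_{jk}=2\sinh(\delta/2)s_{jk}$. Summing over $j<k$, we obtain

$$
T=L(d^\perp)+S(\sigma),\qquad\sigma_{jk}=\frac{\lambda_j+\lambda_k}{2(\lambda_j-\lambda_k)}\,d_{jk},
$$

where only nonzero Peirce spaces are included. Separation gives $\|\sigma\|\le\|d^\perp\|$.

Put $\sigma_j=\sum_{k>j}\sigma_{jk}$ and $B=\sum_jL(\sigma_j)L(e_j)$, so that $S(\sigma)=4(B-B^*)$. The operators $L(e_j)$ have spectrum in $[0,1]$ and sum to $I$. Thus $\sum_j\|L(e_j)h\|^2\le\|h\|^2$, and by Cauchy–Schwarz

$$
\|Bh\|\le\sum_j\|\sigma_j\|\,\|L(e_j)h\|\le\|\sigma\|\,\|h\| .
$$

It follows that $\|T\|\le9\|d\|\le9.36E$, and so $\exp(\|T\|)-1\le10E$.

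The new primal iterate satisfies $W_xx^+=\exp(T)(e+\Pi d)$, and $Te=d^\perp$. Therefore

$$
W_x(x^+-\hat x)=\sum_{n\ge2}\frac{T^{n-1}d^\perp}{n!}+(\exp T-I)\Pi d .
$$

Its norm is at most $10E(\|d^\perp\|+\|\Pi d\|)\le15E^2$. By Lemma A.2, $\|x^+-x_\mu\|_x\le19E^2$, and hence $\|x^+-x\|_x\le0.006$. Now (4) gives $\|x^+-x_\mu\|_{x^+}\le20E^2$.

Finally, $\pi_j^+=(1+d_j)(\pi_j+d'_j)=1+d_jd'_j$. So $\|\pi^+-e\|\le\|d\|\,\|d'\|\le3E^2$. Both $1+d_j$ and $\pi_j^+$ are positive, which proves positivity of the new eigenvalues. $\blacksquare$

We also need a consequence of the min–max theorem for Jordan algebras [7]. If $h\preceq h'$ in a simple Euclidean Jordan algebra, then for each $j$ the $j$th smallest eigenvalue of $h$ is at most that of $h'$.

**Proof of Theorem 4.1:** We work in the transformed variables and drop the primes. We absorb $\tau$ and $\kappa$ into $x$ and $z$, and extend $g$ by $1$ in that coordinate. The transformed system is monotone, and its $1$-center has $(x,z)=(g,g^{-1})$.

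Let $\mu_f\le\mu\le1$ and $v=W_gx_\mu$. Monotonicity gives $\langle v-e,\mu v^{-1}-e\rangle\ge0$. Thus

$$
\operatorname{tr}v+\mu\operatorname{tr}v^{-1}\le(1+\mu)\nu\le2\nu ,
$$

and the eigenvalues of $v$ lie in $[\mu_f/(2\nu),2\nu]$. By (4), every point with $E(\mu)\le1/200$ satisfies

$$
\frac{\mu_f}{3\nu}\,g\preceq x\preceq3\nu\,g .
$$

In each simple summand, the $j$th smallest eigenvalue of $x$ therefore lies between $\mu_fM^{j-1}/(3\nu)$ and $3\nu M^{j-1}$. Consecutive eigenvalues have ratio at least $M\mu_f/(9\nu^2)=3$. So every such point is separated.

The algorithm starts with error zero. By Lemmas A.1 and A.4 and induction, the error is at most $1/200$ after each reduction of $\mu$, and at most $1/800$ after each Newton step. By Lemma A.2, every Newton system is nonsingular, and the last Newton point is an interior solution satisfying (19). These properties of the point are preserved when the substitution is undone. The argument of §A.3 now gives i and ii, and (9) bounds the number of steps. $\blacksquare$

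## References

[1] F. Alizadeh and D. Goldfarb. Second-order cone programming. *Math. Program.*, 95:3–51, 2003.

[2] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton. A new primal-dual interior-point method for semidefinite programming. In *Proc. Fifth SIAM Conference on Applied Linear Algebra*, 1994.

[3] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.*, 8:746–768, 1998.

[4] F. Alizadeh and Y. Xia. The Q method for symmetric cone programming. *J. Optim. Theory Appl.*, 149:102–137, 2011.

[5] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang. Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376, 2026.

[6] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

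[7] U. Hirzebruch. Der Min-Max-Satz von E. Fischer für formal-reelle Jordan-Algebren. *Math. Ann.*, 186:65–69, 1970.

[8] Z.-Q. Luo, J. F. Sturm and S. Zhang. Conic convex programming and self-dual embedding. *Optim. Methods Softw.*, 14:169–218, 2000.

[9] R. D. C. Monteiro and T. Tsuchiya. Polynomial convergence of primal-dual algorithms for the second-order cone program based on the MZ-family of directions. *Math. Program.*, 88:61–83, 2000.

[10] Yu. E. Nesterov and M. J. Todd. Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.*, 8:324–364, 1998.

[11] F. Permenter. A geodesic interior-point method for linear optimization over symmetric cones. *SIAM J. Optim.*, 33, 2023. arXiv:2008.08047.

[12] Y. Xia and F. Alizadeh. The Q method for second order cone programming. *Comput. Oper. Res.*, 35:1510–1538, 2008. Section and theorem numbers refer to the preprint of July 25, 2005.

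[13] Y. Ye, M. J. Todd and S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Math. Oper. Res.*, 19:53–67, 1994.
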